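# Lossless Boosting is Complete for Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nock & Williamson (2019) showed that boosting with a strictly proper loss can be carried out exactly with the operations $+,-,\times,/,|\cdot|$. We determine what exactness costs. Textbook AdaBoost, with decision stumps, Boolean features and uniform initial weights, can execute any program over these five operations, exactly, at ten rounds per operation. Predicting its output after polynomially many rounds is therefore complete for $\mathrm P^{\mathrm{PosSLP}}$, which is polynomial time with unit-cost exact arithmetic. Unconditionally, $T$ rounds need $2^{\Theta(T)}$ bits of precision in the worst case. Gradient boosting with a constant learning rate is PosSLP-hard for the Q-loss, the logistic loss, and every symmetric strictly proper canonical loss whose link is onto $\mathbb R$ and has a piecewise rational inverse.

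## 1 Table of contents

- Setting and results: Section 2
- Proof of Theorem 1 (AdaBoost executes programs): Section 3
- Proof of Theorem 2 (completeness): Section 4
- Proof of Theorem 3 (precision): Section 5
- Proof of Theorem 4 (general losses): Section 6
- Proof of Theorem 5 (dichotomy): Section 7

## 2 Setting and results

### 2.1 Comments on lossless vs efficient

The Q-loss of Nock & Williamson (2019) is designed so that its booster, RATBOOST, stays in the rationals. AdaBoost's weights also stay rational when its hypotheses are binary. Both algorithms use polynomially many arithmetic operations per round.

This does not give a polynomial running time, because the numbers may grow. Large numbers do not rule one out either, since a cleverer implementation might find the same classifier without writing them down. We ask whether any efficient implementation returns what these algorithms are defined to return, and whether the choice of loss matters.

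### 2.2 Definitions

**Programs.** A *program* is a sequence of gates $v_1=1,v_2,\dots,v_s$, each obtained from earlier ones by one of $+,-,\times,/,|\cdot|$. We require that it never divides by zero or applies $|\cdot|$ to zero. PosSLP is the problem of deciding whether $v_s>0$ for a program using only $+,-,\times$.

Allender et al. (2009) show that $\mathrm P^{\mathrm{PosSLP}}$ consists of the languages decidable in polynomial time with unit-cost real arithmetic and comparisons, without irrational constants. This class contains the sum of square roots problem and lies in the counting hierarchy. To our knowledge, PosSLP is not known to lie in the polynomial hierarchy. Bürgisser & Jindal (2024) give conditional evidence that it is intractable.

**AdaBoost** (Freund & Schapire, 1997). The sample is a list of $m$ examples $(\boldsymbol x_i,y_i)\in\{\pm1\}^n\times\{\pm1\}$ with equal initial weights. The *stumps* are the functions $\pm x_j$ and the two constants. We assume that none is perfect.

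Let $W$ be the current total weight. Round $t$ picks a stump $h_t$ whose *error* $e$, the weight of the examples it misclassifies, is least. Ties are broken in a fixed order. The weights of those examples are then multiplied by the *multiplier* $(W-e)/e$. The coefficient $\alpha_t$ is half the natural logarithm of the multiplier, and $H_T\doteq\sum_{t\le T}\alpha_th_t$. Normalizing the weights would change nothing.

**Gradient boosting.** Fix a weight map $w$, the negative derivative of the surrogate loss, and a rate $a>0$. The features are now rationals in $[-1,1]$, and $A_{ij}\doteq y_ix_{ij}$. Starting from $\boldsymbol\lambda=0$, each round of $\mathrm{GB}(w,a)$ computes the edges

$$\eta_j\doteq\frac1m\sum_iA_{ij}\,w\big((A\boldsymbol\lambda)_i\big),\tag{1}$$

picks the first $j$ maximizing $|\eta_j|$, and adds $a\eta_j$ to $\lambda_j$. The output is $H_T(\boldsymbol x)\doteq\langle\boldsymbol\lambda,\boldsymbol x\rangle$. RATBOOST, with a constant $a$ and the weak learner that maximizes the edge, is the case

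$$w(z)=\frac{\varrho+\max\{0,-z\}}{2\varrho+|z|}.\tag{2}$$

**Prediction.** The *prediction problem* of a booster takes a sample, a point $\boldsymbol x$ and a number $T$ written **in unary**. It asks whether $H_T(\boldsymbol x)>0$.

### 2.3 Statements

**Theorem 1** *From a program with $s\ge3$ gates, one can build in polynomial time a sample with $n\le10s$ Boolean features and $O(n^{10})$ examples, and affine forms $P_g,Q_g$ with integer coefficients, such that:*

1. *every example disagrees with its label in at most three features;*
2. *in its first $n$ rounds, AdaBoost meets no tie and picks each of $x_1,\dots,x_n$ once;*
3. *if $\mu_j$ is the multiplier of $x_j$, then $v_g=P_g(\boldsymbol\mu)/Q_g(\boldsymbol\mu)$ for every gate $g$.*

**Theorem 2** *AdaBoost's prediction problem is $\mathrm P^{\mathrm{PosSLP}}$-complete under polynomial-time many-one reductions. Hardness holds on instances with no ties and with $|H_T(\boldsymbol x)|\ge T/10$.*

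So AdaBoost's predictions can be computed in polynomial time if and only if $\mathrm{PosSLP}\in\mathrm P$. Even a coarse approximation of its score is hard. If its prediction problem were in NP, the sum of square roots problem would be too.

**Theorem 3** *Integers of $O(2^T\log m)$ bits suffice to run $T$ rounds of AdaBoost. Conversely, for every large $T$ there is a Boolean sample of size polynomial in $T$ on which, in one of the first $T$ rounds:*

1. *the best stump is unique, but a relative change of $2^{-2^{T/11}}$ in the weights makes it suboptimal;*
2. *some normalized weight has a reduced denominator of $2^{\Omega(T)}$ bits.*

For other losses we use two assumptions.

- **(W1)** On $[0,\infty)$, $w$ is nonnegative and nonincreasing. For some $p>0$, $w(0)-w(z)\ge z^p$ for all small $z>0$.
- **(W2)** On some open subinterval of $(0,\infty)$, $w$ is $C^3$ and not affine.

**Theorem 4** *For every fixed $w$ satisfying (W1) and (W2), and every fixed $a>0$, the prediction problem of $\mathrm{GB}(w,a)$ is PosSLP-hard under polynomial-time Turing reductions.*

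This covers (2) and the logistic, exponential and Matsushita losses.

Call $w$ *piecewise rational* if finitely many rational breakpoints cut $\mathbb R$ into intervals on each of which $w$ is a rational function over $\mathbb Q$. For a symmetric strictly proper loss with canonical link $\psi$, the weight map is $w(z)=\psi^{-1}(-z)$, extended by $0$ and $1$ beyond the range of the link.

**Theorem 5** *Let $w:\mathbb R\to[0,1]$ be piecewise rational, nonincreasing, strictly decreasing near $0$, and such that $w(-z)=1-w(z)$. Let $a>0$ be rational.*

1. *If all pieces of $w$ are affine, the prediction problem of $\mathrm{GB}(w,a)$ is in $\mathrm P$.*
2. *Otherwise it is polynomial-time Turing equivalent to PosSLP.*

*The second case holds whenever $w$ is strictly decreasing on $\mathbb R$, and so whenever it comes from a link onto $\mathbb R$.*

### 2.4 Comments on earlier work

Rudin et al. (2004) studied AdaBoost as a piecewise rational dynamical system. Belanich & Ortiz (2012) studied its convergence and the role of ties, and Wang (2026) showed that it need not converge to a cycle. These works concern $T\to\infty$.

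Hardness of predicting an algorithm's output is known for the simplex method (Fearnley & Savani, 2015) and for online gradient descent (Chatziafratis et al., 2019). There it comes from very long runs, whereas our runs have length linear in the number of features.

Doron-Arad & Mossel (2026) separate polynomial from piecewise linear activations by the bit complexity of training deep networks. In their setting the model is itself an arithmetic circuit. Here the model is linear and the loss is convex, so the training rule must do all the computing. We know of no earlier result of this kind for polynomially many rounds of boosting.

Section 6 uses two known devices. One is the reduction to subtraction-free programs, as in Etessami & Yannakakis (2009). The other extracts a product from a curved function at a doubly exponentially small scale, as in Miltzow & Schmiermann (2021).

## 3 Proof of Theorem 1

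### 3.1 Comments on the construction

There are two obstacles. We cannot tell AdaBoost which stump to pick. Also, every multiplier depends on the total weight, and hence on all earlier rounds. Since a program's values can be doubly exponentially close, this interference has to cancel exactly.

We control the order with a symmetric sample. For the cancellation, consider a round with error $e$ and multiplier $\mu$, and let $W$ and $W^+$ be the total weights before and after it. Then

$$W^+=2(W-e),\qquad \mu+1=\frac We,\qquad \mu=\frac{W^+}{2e}.\tag{3}$$

A round whose error is a known multiple of some unit therefore measures the total weight in that unit. Two such measurements, taken just before and just after another round, reveal the error of that round as an affine function of two multipliers.

### 3.2 Detailed proof

**Samples as polynomials.** Let $\Phi(\boldsymbol\mu)=\sum_{S\subseteq[n]}\phi_S\prod_{j\in S}\mu_j$ have nonnegative integer coefficients. For each $S$ and each label $y$, take $\phi_S$ copies of the example with $yx_j=-1$ exactly for $j\in S$. Give every example initial weight $1/2$.

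Suppose that only stumps $+x_j$ have been picked so far, each at most once. Let $\mu_j$ be the multiplier of $x_j$, or $1$ if $x_j$ is unused. The total weight and the error of $x_j$ are then

$$W=\Phi(\boldsymbol\mu),\qquad e_j=\mu_j\,\partial_j\Phi(\boldsymbol\mu).\tag{4}$$

The stump $-x_j$ has error $W-e_j$. Both constants have error $W/2$.

**Layouts.** Cut $[n]$ into $L\ge3$ consecutive *blocks* $G_1,\dots,G_L$, each of size between $2$ and $7$. Cut each block into consecutive *slots* of size $1$ or $2$. A slot of size $2$ is a *twin*.

Give each $j$ a *load* $f_j$. This is an integer polynomial in $\boldsymbol\mu$, each of whose monomials is a product of at most two variables, taken from distinct blocks that precede the block of $j$.

Let $c_j$ be $n$ plus the least index in the slot of $j$, so that $n<c_j\le2n$. Put $\Lambda\doteq10^5n$ and

$$Y_g\doteq\Lambda+\sum_{j\in G_g}c_j(\mu_j-1),\qquad \Psi\doteq\sum_{g<g'<g''}Y_gY_{g'}Y_{g''},\qquad \Pi\doteq\sum_j(\mu_j-1)f_j.\tag{5}$$

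Let the integer $F\ge1$ bound the absolute values of the coefficients of $\Pi$. The sample of the layout is given by

$$\Phi\doteq K\Psi+\Pi,\qquad K\doteq10nF.\tag{6}$$

The monomials of $\Psi$ are exactly the products of at most three variables from distinct blocks. Each has a positive integer coefficient, and every monomial of $\Pi$ is among them. So each coefficient of $\Phi$ is within a factor $1\pm\kappa$ of that of $K\Psi$, where $\kappa\doteq1/(10n)\le1/60$. In particular, $\Phi$ defines a sample, and this sample has property 1 of the Theorem.

Let $B_g\doteq K\,\partial\Psi/\partial Y_g$. It is positive and does not involve the variables of $G_g$.

**Lemma 6** *In its first $n$ rounds on this sample, AdaBoost picks each of $x_1,\dots,x_n$ once, slot after slot, and every multiplier is at least $8$. The values of $B_g$ and of the loads in $G_g$ stay constant while $G_g$ is processed. Each $j\in G_g$ is picked with error exactly*

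$$e_j=c_jB_g+f_j.\tag{7}$$

*In a twin, the member with the smaller load goes first. A tie occurs only if these two loads are equal.*

**Proof** We use induction on the rounds. Let $j$ be an unused member of the first unfinished slot, and let $G_g$ be its block. All variables are at least $1$, so $Y_{g'}\ge\Lambda$ for all $g'$. By (4) and the comparison of coefficients, for $k\in G_{g'}$,

$$1-\kappa\le\frac{e_k}{c_k\mu_kB_{g'}}\le1+\kappa,\qquad W\ge(1-\kappa)Y_gB_g.\tag{8}$$

Hence $e_j/W<1/9$, so picking $x_j$ gives a multiplier of at least $8$.

We need two estimates. First, for $g'\ne g$ we can write $B_g=Y_{g'}U+V$ and $B_{g'}=Y_gU+V$ with $U>0$ and $V\ge0$. Therefore

$$B_g/B_{g'}\le\max\{1,\;Y_{g'}/Y_g\}.\tag{9}$$

Second, take two consecutive past rounds in one block, with errors $e,e'$ and multipliers $\mu,\mu'$. By (3),

$$\mu'=2\mu e/e'-1.\tag{10}$$

By (8) applied to those rounds, $0.48\le e/e'\le1.04$. As $\mu\ge8$, we get $\mu/3\le\mu'\le3\mu$. So for every member $k$ of a finished block $G_{g'}$,

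$$Y_{g'}\le\Lambda+7\cdot2n\cdot3^6\mu_k\le\Lambda\mu_k/4.\tag{11}$$

We now compare $x_j$ with the other stumps.

*Case 1: $x_k$ is unused and lies in a later slot, in block $G_{g'}$.* Either $g'=g$ or $Y_{g'}=\Lambda$, so $B_{g'}\ge B_g$ by (9). Also

$$\frac{c_k}{c_j}\ge1+\frac1{2n}>\frac{1+\kappa}{1-\kappa}.$$

By (8), $e_k>e_j$.

*Case 2: $x_k$ has been used and lies in block $G_{g'}$.* We have $\mu_kB_{g'}\ge4B_g$. This follows from $\mu_k\ge8$ if $g'=g$, and from (9) and (11) if $g'<g$. So $c_k\mu_kB_{g'}\ge2c_jB_g$, and again $e_k>e_j$.

*Case 3: negations and constants.* Given $k$, let $k'$ be another member of its block. No monomial of $\Phi$ contains both $\mu_k$ and $\mu_{k'}$, and its constant term is positive. So $W-e_k>e_{k'}$, and $-x_k$ is not optimal. The constants have error $W/2>e_j$.

AdaBoost thus picks an unused member of the current slot. For any such member $j$ we have $\mu_j=1$, and (4) gives

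$$e_j=c_jB_g+f_j+\sum_k(\mu_k-1)\,\partial_jf_k.$$

The last sum vanishes, because $f_k$ involves $\mu_j$ only if $k$ is in a later block, where $\mu_k=1$. This proves (7). Neither $B_g$ nor $f_j$ involves a variable of $G_g$, and the two members of a twin have the same $c_j$. The remaining claims follow. ■

A *probe* is a slot of size one with load $0$.

**Lemma 7** *Let $\{i\},S,\{k\}$ be consecutive slots of $G_g$, where $\{i\}$ and $\{k\}$ are probes. Suppose that either $S=\{j\}$ with load $-f$, or $S=\{j,j+1\}$ with loads $f,-f$. Put $d\doteq|S|$ and*

$$\ell(\boldsymbol\mu)\doteq c_k(\mu_k+1)-2^{d+1}c_i\mu_i+(2^{d+1}-2)c_j.\tag{12}$$

*Let $B$ be the value of $B_g$ while $G_g$ is processed. Once that block is finished, $\ell=2f/B$ if $d=1$, and $\ell=2|f|/B$ if $d=2$.*

**Proof** Let $W$ and $W'$ be the total weights just before and just after $S$ is processed. By (3) and (7),

$$W=2c_i\mu_iB,\qquad W'=c_k(\mu_k+1)B.$$

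If $d=1$, then $W'=2W-2c_jB+2f$. If $d=2$, the errors are $c_jB-|f|$ and then $c_jB+|f|$, so

$$W'=4W-4(c_jB-|f|)-2(c_jB+|f|)=4W-6c_jB+2|f|.$$

Divide by $B$ in each case. ■

**Compiling the program.** If a binary gate uses the same operand twice, insert a copy of that operand first. Then give each gate a block of the shape

$$\text{probe},\quad S,\quad\text{probe},\quad S',\quad\text{probe}.$$

Apply Lemma 7 to $S$ with a polynomial $f$, and to $S'$ with a polynomial $f'$. Call the two resulting forms $P_g$ and $Q_g$. If the operands have forms $(P,Q)$ and $(\tilde P,\tilde Q)$, we choose:

| gate | $f$ | $f'$ | size of $S$ and $S'$ |
|---|---|---|---|
| $1$ | $1$ | $1$ | 1 |
| copy | $P$ | $Q$ | 1 |
| $\pm$ | $P\tilde Q\pm\tilde PQ$ | $Q\tilde Q$ | 1 |
| $\times$ | $P\tilde P$ | $Q\tilde Q$ | 1 |
| $/$ | $P\tilde Q$ | $Q\tilde P$ | 1 |
| absolute value | $P$ | $Q$ | 2 |

These are valid loads, since each form is affine in the variables of one earlier block.

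By Lemma 7, the pair $(P_g,Q_g)$ evaluates to $(2/B)(f,f')$, or to $(2/B)(|f|,|f'|)$ in the last row. The factor $2/B$ is the same in both coordinates. By induction, $Q_g\ne0$ and $P_g/Q_g=v_g$. Twins have nonzero opposite loads, so there are no ties.

Each original gate costs at most ten features. The forms (12) have three terms and coefficients $O(n)$, so we may take $F=O(n^3)$. The number of examples is

$$2\Phi(1,\dots,1)=2K\binom L3\Lambda^3=O(n^{10}).$$

The construction only expands polynomials of degree three and never evaluates the program. It therefore takes polynomial time, which proves Theorem 1.

**Remark:** by the symmetry between labels, both leaves of a split on $x_j$ have weight $W/2$, with class proportions $e_j/W$ and $1-e_j/W$. Choosing stumps by the Gini index or by entropy therefore gives the same run.

## 4 Proof of Theorem 2

**Membership.** The weights and multipliers are obtained by polynomially many arithmetic operations and comparisons. Represent each rational by division-free programs for its numerator and denominator, sharing earlier gates. Each comparison is then answered by the PosSLP oracle. Finally, $H_T(\boldsymbol x)>0$ if and only if $\prod_t(\exp(2\alpha_t))^{h_t(\boldsymbol x)}>1$, which is one more such comparison.

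**Hardness.** We start with a standard simulation.

**Lemma 8** *For each language in $\mathrm P^{\mathrm{PosSLP}}$, an input can be mapped in polynomial time to a program whose last gate is $1$ if the input is in the language, and $-1$ otherwise.*

**Proof** Unroll the oracle machine into a polynomial-size circuit with Boolean gates and oracle gates. Boolean gates are simulated on $\{0,1\}$ by $xy$ and $1-x$.

After padding and reformatting, each query describes a program of some fixed polynomial length $q$. We may take the description to consist of bits $b_{i,j,k,\circ}$, each saying whether gate $i$ is gate $j$ combined with gate $k$ by the operation $\circ\in\{+,-,\times\}$. The query is then evaluated by

$$u_1=1,\qquad u_i=\sum_{j,k<i}\sum_\circ b_{i,j,k,\circ}\cdot(u_j\circ u_k).$$

The integer $u\doteq2u_q-1$ is nonzero, and the oracle's answer is $(1+u/|u|)/2$. The last gate is twice the acceptance bit, minus one. ■

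Compile this program as in Section 3, and append a copy of its last gate. Let $(P,Q)$ and $(\tilde P,\tilde Q)$ be the forms of that gate and of its copy. Their values differ by a positive factor, so $f\doteq P\tilde Q$ has the sign of the program's output.

Let $n_0$ be the number of features so far. Append $N\doteq Cn_0^2$ blocks, where $C$ is a large constant. Each consists of one twin $\{j,j+1\}$ with loads $f,-f$. Define all parameters of the layout using the final value $n=n_0+2N$, and set $T\doteq n$. Let $\boldsymbol x$ be $+1$ on the first $n_0$ features and $(+1,-1)$ on each appended twin.

Let $\mu$ and $\mu'$ be the first and second multipliers in an appended twin. By (8) and (10),

$$\frac{\mu'}{\mu}\ge2\cdot\frac{59}{61}-\frac18>\exp(1/2).$$

So the member picked second has a coefficient larger by at least $1/4$. That member is $j$ if $f>0$, and $j+1$ if $f<0$. The appended twins therefore contribute to $H_T(\boldsymbol x)$ a term with the sign of $f$ and magnitude at least $N/4$.

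The total weight at most doubles in each round, and all errors are at least $1$. Hence

$$\text{the multiplier of round }t\text{ is at most }2^tm.\tag{13}$$

The first $n_0$ rounds thus contribute $O(n_0^2+n_0\log N)$, which is at most $N/100$ for large $C$. So $H_T(\boldsymbol x)$ has the sign of $f$ and magnitude at least $0.24N\ge T/10$. This proves Theorem 2.

**Remark:** these samples are separable, and the hard runs continue well after the training error reaches zero. We do not know whether Theorem 2 holds when AdaBoost is stopped at that point.

## 5 Proof of Theorem 3

For the upper bound, start with weights $1$. In each round, multiply the misclassified weights by $W-e$ and the others by $e$. This is AdaBoost up to a common factor, and it uses only integers. The new total is $2e(W-e)\le W^2$, so after $T$ rounds it is at most $m^{2^T}$.

For the lower bound, let $k\doteq\lfloor(T-22)/10\rfloor$. Compile the program that computes $1$, $2$, $1/2$ and then squares $k$ times. Its last forms satisfy $P/Q=2^{-2^k}$. Append one block consisting of a twin with loads $P,-P$. There are $10k+22\le T$ features in all.

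By (12) and (13), $|Q|\le2^{O(T)}$. When the twin is reached, its two errors are at least $1$ and differ by $2|P|$. For large $T$,

$$0<2|P|\le2^{O(T)}\,2^{-2^k}<2^{-2^{T/11}}.\tag{14}$$

The two stumps misclassify disjoint sets of examples. Multiplying the weights misclassified by the better one by $1+2^{-2^{T/11}}$ therefore reverses their order. This proves the first claim.

The difference of the two normalized errors is nonzero and smaller than $2^{-2^{T/11}}$. It is a signed sum of at most $m$ normalized weights, so the product of their denominators exceeds $2^{2^{T/11}}$. One denominator thus has at least $2^{T/11}/m=2^{\Omega(T)}$ bits.

**Remark:** these results concern reproducing AdaBoost's output. Its training guarantees need far less precision. If stored weights are within factors $\exp(\pm\delta)$ of the exact weights for the same sequence of stumps, then one round later they are within $\exp(\pm3\delta)$, before rounding. Mantissas of $O(T+b+\log m)$ bits therefore yield a sequence in which each stump has normalized error within $2^{-b}$ of the best. Theorem 2 says that this last tolerance cannot be removed efficiently unless $\mathrm{PosSLP}\in\mathrm P$.

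## 6 Proof of Theorem 4

### 6.1 Comments on the construction

A general loss has no identity like (3). Instead, we move a set of examples to a margin at which $w$ is curved. Second differences of $w$ at that margin multiply small numbers. The unknown curvature cancels because every value is stored as a ratio.

By (W1) and (W2), there is a compact interval $J\subset(0,\infty)$ with nonempty interior on which $w$ is $C^3$, $w>0$, $w'<0$, and $w''$ has a constant sign $\sigma\in\{\pm1\}$. Choose $z^*$ in its interior so that $\rho\doteq w(z^*)/w(0)\in(0,1)$ is rational.

The reduction uses $\rho$ and $\sigma$ as constants and never evaluates $w$. All implicit constants below depend only on $w$ and $a$.

### 6.2 Detailed proof

**The program.** Given a PosSLP instance with value $v$, replace $v$ by the nonzero integer $2v-1$. Write each gate as a difference of two positive integers, starting from $1=2-1$ and using

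$$(x-y)(x'-y')=(xx'+yy')-(xy'+x'y).$$

We obtain a program $N_1=1,N_2,\dots,N_s$ over $\{+,\times\}$, and must compare two of its values $N^+\ne N^-$. All its values lie in $[1,2^{2^s}]$. By padding, we may assume that $s$ exceeds any given constant.

Put $n\doteq3s+3$. The matrix $A$ has columns $0,\dots,n$. Each column $v\ge2$ receives one or two *terms* $(u,u')$, with $1\le u,u'<v$:

- For $2\le v\le s+3$, column $v$ has the term $(v-1,v-1)$.
- Gate $N_1$ is represented by the pair of columns $(s+3,s+3)$. Each later gate is represented by the next two columns. Suppose that its operands are represented by $(p,q)$ and $(p',q')$. Its second column has the term $(q,q')$. Its first column has the term $(p,p')$ for a product, and the terms $(p,q')$ and $(p',q)$ for a sum.
- If $(p^\pm,q^\pm)$ represents $N^\pm$, then column $n-1$ has the term $(p^+,q^-)$ and column $n$ has the term $(p^-,q^+)$.

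**The matrix.** We build three instances, indexed by $\iota\in\{0,1,2\}$. Let $\theta\doteq2^{-n}$, $\tau\doteq4^{-n}$ and

$$b_v\doteq\rho\big(1-(2n\iota+\min\{v,n-1\})\theta\big),\qquad 1\le v\le n.$$

Write $\boldsymbol1_v$ for the coordinate vectors. Put $\boldsymbol r_1\doteq\boldsymbol1_1$, and $\boldsymbol r_u\doteq\boldsymbol1_u-(b_u/b_1)\boldsymbol1_1$ for $u\ge2$. There are three kinds of rows.

*Gate rows.* For each term $(u,u')$ of column $v$, include the four rows

$$\boldsymbol1_0+\tau(i\,\boldsymbol r_u+i'\boldsymbol r_{u'})+(-1)^{i+i'}\sigma\tau\boldsymbol1_v,\qquad i,i'\in\{0,1\}.\tag{15}$$

*Cancelling rows.* Write a gate row as $\boldsymbol1_0+\sum_{l=1}^dq_l\boldsymbol1_{k_l}\pm\tau\boldsymbol1_v$, with $1\le k_1<\dots<k_d<v$ and $d\le3$. For each $l\le d$, include $2^{d-l}$ copies of

$$\boldsymbol1_0+\sum_{l'<l}q_{l'}\boldsymbol1_{k_{l'}}-q_l\boldsymbol1_{k_l}.\tag{16}$$

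Let $R$ be the total number of gate and cancelling rows. Each has entry $1$ in column $0$ and at most four other nonzero entries, of magnitude at most $2\tau$.

*Clock rows.* For each $v\ge1$, include $R$ copies of $b_v\boldsymbol1_v$.

Thus $m=(n+1)R$, and $A$ can be written down in polynomial time.

**Lemma 9** *For large $n$ and at least two values of $\iota$, the run begins as follows. Column $0$ is picked $O(n)$ times, bringing $\lambda_0$ to a value $z=z^*+O(1/n)$. Then columns $1,\dots,n-2$ are picked once each, in order. Then one of $n-1,n$ is picked.*

**Proof** Put $E_v\doteq(n+1)\eta_v$. Along a run of the stated form,

$$E_0=w(\lambda_0)+O(\tau),\qquad E_v=b_v\,w(b_v\lambda_v)+O(\tau)\quad(v\ge1),\tag{17}$$

and $E_0=w(\lambda_0)$ exactly until another column is picked. All these edges are positive. Define three disjoint intervals

$$I_\iota\doteq w(z^*)\cdot[\,1-(2n\iota+n)\theta,\;1-2n\iota\theta\,].$$

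Since $\tau=o(\theta)$, the edges $E_v$ of the unused columns $v\ge1$ lie in $I_\iota$, at distance $\Omega(\theta)$ from its endpoints. They decrease with $v$, except possibly between $n-1$ and $n$.

Once a column $v\ge1$ is used, $\lambda_v=\Theta(1/n)$. By (W1), $E_v$ is then below $w(z^*)$ by an inverse polynomial in $n$. So it lies below all three intervals.

Repeatedly picking column $0$ produces $z_0=0$ and $z_{k+1}=z_k+aw(z_k)/(n+1)$, whatever the value of $\iota$. Let $k^*$ be the first index with $z_{k^*}\ge z^*$. The increments up to $z_{k^*+1}$ are $\Theta(1/n)$, so $k^*=O(n)$.

For $k<k^*$, $w(z_k)$ is above all three intervals. Since $w'<0$ on $J$, we have $w(z_{k^*+1})\le w(z^*)-\Omega(1/n)$, which is below all three. The single value $w(z_{k^*})$ misses at least two of them.

For those values of $\iota$, column $0$ is picked until $w(\lambda_0)$ falls below $I_\iota$. By (17), its edge then stays below those of the unused columns. The Lemma follows by induction on the rounds. ■

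Fix one of these values of $\iota$. Once column $u$ has been used, let $\xi_u\doteq\langle\boldsymbol r_u,\boldsymbol\lambda\rangle$. We compute the edge of column $v$ when its turn comes. For columns $n-1$ and $n$, this means the last round of Lemma 9. At that time $\lambda_k=0$ for all $k\ge v$.

Consider a gate row for which $v=k_l$ in (16). Among this row and its cancelling rows, the entry $q_l$ occurs in column $v$ exactly $1+\sum_{l'>l}2^{d-l'}=2^{d-l}$ times. The entry $-q_l$ occurs equally often. All these rows have the same margin, so their contributions to $\eta_v$ cancel exactly.

Only the clock rows of $v$ and the rows (15) of its own terms remain. For $x,y\ge0$ with $[z,z+x+y]\subseteq J$, there is $\zeta$ in this interval such that

$$w(z+x+y)-w(z+x)-w(z+y)+w(z)=xy\,w''(\zeta).$$

Taking $x=\tau\xi_u$ and $y=\tau\xi_{u'}$ gives

$$m\eta_v=Rb_vw(0)+S_v,\qquad S_v=\tau^3\!\!\sum_{\text{terms }(u,u')\text{ of }v}\!\!|w''(\zeta_{u,u'})|\,\xi_u\xi_{u'},\tag{18}$$

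where $0\le\zeta_{u,u'}-z\le\tau(\xi_u+\xi_{u'})$.

Column $1$ has no terms, so $\xi_1=\lambda_1=ab_1w(0)/(n+1)\in(0,1/2]$. For $2\le v\le n-2$, the definition of $\boldsymbol r_v$ removes the clock contribution and leaves $\xi_v=aS_v/m$.

By induction, for large $n$, each such $\xi_v$ is positive and at most the largest product $\xi_u\xi_{u'}$ among its terms. This justifies each use of (18). After the $s+2$ initial squarings it gives

$$0<\xi_v\le\delta\doteq2^{-2^{s+2}}\qquad(s+3\le v\le n-2).$$

The function $\ln|w''|$ is Lipschitz on $J$. So for large $n$, in every column after $s+3$, each factor $|w''(\zeta_{u,u'})|$ is within a factor $\exp(\pm\delta)$ of $|w''(z)|$.

If $(p,q)$ represents $N_i$, let $d_i\doteq|\ln(\xi_p/\xi_q)-\ln N_i|$. Then $d_1=0$. All summands in (18) are positive, so $d_i\le2\max_{i'<i}d_{i'}+2\delta$, and hence $d_i\le(2^i-2)\delta$. For the last two columns we get

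$$\left|\ln\frac{S_{n-1}}{S_n}-\ln\frac{N^+}{N^-}\right|\le2^{s+1}\delta<2^{-2^s}\le\left|\ln\frac{N^+}{N^-}\right|.\tag{19}$$

Since $b_{n-1}=b_n$, column $n-1$ is picked before column $n$ if and only if $N^+>N^-$.

For each $\iota$, the reduction asks for the predictions at $\boldsymbol1_{n-1}$ and $\boldsymbol1_n$ for $T=1,\dots,n^2$. It records which becomes positive first, with an arbitrary answer if neither does. At least two of the three answers are correct, so their majority decides the PosSLP instance. This proves Theorem 4.

**Remark:** along the runs of Lemma 9, all edges are $O(1/n)$ and all weights stay within a constant factor of each other. So hardness here needs neither strong hypotheses nor widely spread weights.

## 7 Proof of Theorem 5

*Case 1: all pieces are affine.* Let $\Delta$ be a common denominator of $a$, the entries of $A$ and the coefficients of $w$. It has polynomial length. By (1) and induction, $(m\Delta^4)^t\boldsymbol\lambda$ is an integer vector after $t$ rounds. Also $\|\boldsymbol\lambda\|_1\le at$. Direct simulation therefore takes polynomial time.

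*Case 2: some piece is not affine.* By symmetry, there is such a piece in $(0,\infty)$, which gives (W2). Just to the right of $0$, $w(0)-w(z)$ is a positive rational function. It vanishes to at most finite order at $0$, which gives (W1). Theorem 4 now yields hardness. Conversely, a round uses only rational operations and comparisons, so the membership argument of Section 4 applies.

Finally, a bounded, strictly decreasing function cannot be affine on a half-line. If $w$ is strictly decreasing on $\mathbb R$, its last piece therefore puts it in Case 2. This proves Theorem 5.

**Remark:** the square loss, with weights clipped to $[0,1]$, is in Case 1. The Q-loss is in Case 2, and so is every alternative that keeps symmetry, piecewise rationality and a link onto $\mathbb R$. This concerns a constant rate $a$. The analysis of Nock & Williamson (2019) allows any $a$ in an interval, and our theorem does not exclude using that freedom to round the coefficients in each round.

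## References

Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., and Miltersen, P. B. On the complexity of numerical analysis. *SIAM J. Comput.*, 38(5):1987–2006, 2009.

Belanich, J. and Ortiz, L. E. On the convergence properties of Optimal AdaBoost. arXiv:1212.1108, 2012.

Bürgisser, P. and Jindal, G. On the hardness of PosSLP. In *SODA*, 2024.

Chatziafratis, V., Roughgarden, T., and Wang, J. R. On the computational power of online gradient descent. In *COLT*, 2019.

Doron-Arad, I. and Mossel, E. Why ReLU? A bit-model dichotomy for deep network training. Preprint, 2026.

Etessami, K. and Yannakakis, M. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM*, 56(1), 2009.

Fearnley, J. and Savani, R. The complexity of the simplex method. In *STOC*, 2015.

Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55(1):119–139, 1997.

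Miltzow, T. and Schmiermann, R. F. On classifying continuous constraint satisfaction problems. In *FOCS*, 2021.

Nock, R. and Williamson, R. C. Lossless or quantized boosting with integer arithmetic. In *ICML*, 2019. With supplementary material.

Rudin, C., Daubechies, I., and Schapire, R. E. The dynamics of AdaBoost: cyclic behavior and convergence of margins. *JMLR*, 5:1557–1595, 2004.

Wang, E. Y. Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample. arXiv:2604.07055, 2026.
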